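# The Number of Actuator Updates Needed for Model-Independent Consensus of Networked Euler-Lagrange Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers for networks of Euler-Lagrange agents are designed to save actuator updates. This paper determines, up to an absolute constant factor, how many updates leader-follower consensus requires as the accuracy $\varepsilon$ tends to zero. The leader is stationary. The followers are fully actuated, have $p$ joints, and know nothing about their sufficiently smooth dynamics. They share a clock, measure their own velocities and their neighbours' relative positions exactly and continuously, and apply piecewise constant torques with no imposed limit.

We give one distributed controller which works on every directed graph with a spanning tree rooted at the leader, with unknown gravity and from every initial condition. It uses at most $\frac{5(p+1)}{\ln(p+1)}\ln\ln(1/\varepsilon)+O(1)$ updates per agent, where the last term depends on the network and its initial state. For $p\ge2$, we prove that every deterministic controller, even a centralised one, needs at least $\frac{p}{24\ln(10p)}\ln\ln(1/\varepsilon)-O(1)$ updates for some gravity-free agent. In contrast, finitely many updates give exact consensus if $p=1$, or if each agent knows a regressor for its dynamics and measures its own position.

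## I. Introduction

In leader-follower consensus, agents which observe only their neighbours must all reach the state of a leader. Event-triggered control lets them do so while changing their inputs only at isolated instants [2], [3], [4]. Most results in this area propose a feedback law and a trigger function, prove convergence, and exclude Zeno behaviour. The number of events, which motivates the approach, is usually assessed by simulation.

For Euler-Lagrange agents it also matters how much of the dynamics is known. Model-independent algorithms such as [5] do not use the equations of motion. Liu, Ye, Qin and Yu [1] gave three event-triggered algorithms with continuous sensing and piecewise constant torques. Two are model-independent and exclude gravity. The third allows gravity but needs a known regressor. They compared trigger functions by counting events in simulations, and left open a constant lower bound on the inter-event times. More recently, prescribed error envelopes have been enforced for unknown nonlinear systems with event-triggered actuation [6], and in networks with event-based broadcasting [7].

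The comparisons in [1] raise two questions. *How few actuator updates can any controller use, and what does model independence cost in updates?* Exponential convergence together with a constant minimum inter-event time gives $O(\ln(1/\varepsilon))$ updates for accuracy $\varepsilon$. For Euler-Lagrange agents with unknown dynamics, we know of no smaller published bound, and of no lower bound valid for all controllers.

### A. Contributions of This Paper

We answer both questions for a stationary leader, under the exact sensing model of [1], with a common clock and no torque limit.

First, we construct a model-independent controller for directed networks with unknown gravity. Its error decays doubly exponentially, and each solution has a positive minimum inter-event time. It uses $O\big(\frac{p}{\ln (p+1)}\ln\ln\frac1\varepsilon\big)$ updates per agent, plus a term independent of $\varepsilon$.

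Second, we prove that for $p\ge2$ this is optimal among deterministic controllers, in its dependence on both $\varepsilon$ and $p$. The lower bound allows continuous measurement of the whole network and unlimited torque, time, memory and computation.

Third, we show that finitely many updates give exact consensus in finite time if the agents have one joint, or have a regressor and their own position as in the third algorithm of [1]. For two or more joints, the unbounded number of updates is therefore a cost of model independence.

Several tools are borrowed. Reusing one estimated Jacobian for many corrections is the idea behind the methods of Shamanskii and Brent for nonlinear equations [8], [9]. We also use funnel control [10], [6], non-equidistant sampling [11], switching on a failed performance test [12], and signalling by silence as in beeping networks [13]. Exact identification with a regressor is in the spirit of [14]. The lower bound adapts the resisting oracle of Nemirovsky and Yudin [15]. Its new ingredient is a family of mechanical systems in which a continuously observed arc under one torque reveals the unknown dynamics in only a bounded number of directions.

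### B. Structure of the Rest of the Paper

Section II gives the background and defines the number of updates. Section III presents the controller, Section IV the lower bound, and Section V the two cases with finitely many updates. Section VI concludes. The preliminary lemmas are proved in the Appendix.

## II. Background and Problem Statement

### A. Notations and Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $e_0=0$. The open ball with centre $c$ and radius $d$ is $\mathcal B(c,d)$, and its closure is $\bar{\mathcal B}(c,d)$. An arbitrary time unit $h>0$ is fixed throughout.

For $p\times p$ matrices $M,K$ with $M$ invertible, consider $M\ddot x+Kx=u$. Let $u$ take constant values $u_1,u_2,u_3$ on consecutive intervals of lengths $h,\sqrt2h,\sqrt3h$. We call this a *triple hold*. It maps the state $z=(x,\dot x)$ to $Az+B(u_1,u_2,u_3)$, where $A$ and $B$ depend smoothly on $(M,K)$. Define
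$$F(M,K)=-B^\top(BB^\top)^{-1}A$$
when $M$ and $BB^\top$ are invertible, and $F(M,K)=0$ otherwise.

**Lemma 1.** *If $M=M^\top>0$ and $K=K^\top$, then $B$ has rank $2p$. Hence $F$ is smooth near $(M,K)$, and $A+BF=0$.*

**Lemma 2.** *Let a curve $y$ satisfy $\|\ddot y-\tau\|\le\|\tau\|/10$ on $[t_1,t_2]$ for a constant vector $\tau$, and suppose that $\tau^\top\dot y$ does not change sign. If $y(t_1)$ and $y(t_2)$ lie in $\bar{\mathcal B}(c,d)$, then $y(t)\in\mathcal B(c,4d)$ for all $t\in[t_1,t_2]$.*

### B. Graph Theory

The leader is agent $0$ and the followers are agents $1,\dots,n$. The fixed directed graph $\mathcal G$ has an edge from $j$ to $i$ if $i$ senses $j$, in which case $j$ is a *neighbour* of $i$. If $\mathcal G$ has a spanning tree rooted at the leader, the *depth* of an agent is the length of a shortest directed path to it from the leader.

### C. Euler-Lagrange Systems

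Follower $i$ has generalised coordinates $q_i\in\mathbb R^p$ and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{1}$$
We assume the following standard properties [16]. None of the functions or constants is known to the controller.

- **P1.** $M_i$ is symmetric and of class $C^2$, and $k_mI\le M_i\le k_MI$ with $k_m>0$.
- **P2.** $C_i$ is formed from the Christoffel symbols of $M_i$, so $\dot M_i=C_i+C_i^\top$. Also $\|C_i\|\le k_C\|\dot q_i\|$.
- **P3.** $g_i=\nabla U_i$ with $U_i$ of class $C^3$, and $\|g_i\|\le k_g$.

The kinetic energy has derivative $\dot q_i^\top(\tau_i-g_i)$, so no solution escapes in finite time under a constant torque.

We record two local facts, dropping the index $i$. For a target point $r$, put
$$x=q-r,\quad v=\dot q,\quad z=(x,v),\qquad M_r=M(r),\quad K_r=Dg(r),\quad g_r=g(r).$$
The $O(\cdot)$ terms below are uniform for $r$ in a compact set and time intervals of bounded length.

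First, integrate $\frac{d}{dt}(Mv)=\tau-g+C^\top v$. If $\|z\|\le1$ on $[t',t]$, then for any torque
$$M_r\big(v(t)-v(t')\big)+K_r\int_{t'}^t x+(t-t')g_r=\int_{t'}^t\tau+O\Big(\max_{[t',t]}\|z\|^2\Big). \tag{2}$$

Second, suppose that $z(t')$ and $\tau-g_r$ are $O(\mu)$ with $\mu$ small. By Gronwall's inequality, $z=O(\mu)$, and $z$ differs by $O(\mu^2)$ from the solution with the same initial state of
$$M_r\ddot x+K_rx=\tau-g_r. \tag{3}$$

Large motions will be made with a simple event-triggered funnel controller, cf. [10], [6].

**Lemma 3.** *Let $\bar q$ be a $C^1$, piecewise $C^2$ reference on a compact interval, whose initial position and velocity are those of the agent. For $\delta>0$ put*
$$\tilde q=q-\bar q,\qquad \eta=\dot{\tilde q}+\tilde q,\qquad \tau^*=-\frac{\eta}{\delta^2-\|\eta\|^2}.$$
*Set $\tau=\tau^*$ initially and whenever $\|\tau-\tau^*\|=1$, and hold $\tau$ otherwise. Then there are finitely many updates, and $\|\tilde q\|\le\delta$ and $\|\dot{\tilde q}\|\le2\delta$ throughout.*

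### D. Problem Statement

The leader rests at $q_0$. As in [1], follower $i$ measures $\dot q_i$ and each neighbour's relative position $q_i-q_j$, continuously and exactly. Its record therefore determines its own displacement and the motion of each neighbour. The agents share the time $t$ and exchange no messages.

**Definition 1.** A *controller* acts at instants $0=t_0<t_1<\cdots$. At $t_k$ it selects torques as a deterministic function of the record on $[0,t_k]$, and holds them until $t_{k+1}\le\infty$. Whether $t_{k+1}\le t$ depends only on the record on $[0,t]$. A *centralised* controller may use the states of all agents. In a *distributed* controller, each follower does this with its own record. A controller is *model-independent* if its rules do not depend on the dynamics or the graph.

An *update* of agent $i$ is the instant $t=0$ or an instant at which $\tau_i$ changes. The consensus error is
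$$E(t)=\max_i\big(\|q_i(t)-q_0\|+\|\dot q_i(t)\|\big).$$

**Definition 2.** Let $t_\varepsilon$ be the first time from which $E\le\varepsilon$ holds forever. Then $N_i(\varepsilon)$ is the number of updates of agent $i$ in $[0,t_\varepsilon]$. We set $N_i(\varepsilon)=\infty$ if there is no such time, or if the instants $t_k$ accumulate (Zeno behaviour).

The aim is to find the smallest possible growth of $N_i(\varepsilon)$ as $\varepsilon\to0$.

## III. Main Result: A Model-Independent Controller on Directed Networks

### A. The Control Algorithm

Put $T=(p+1)(3+\sqrt2+\sqrt3)h$. Each follower first selects a parent among its neighbours, and then approaches it in stages of length $T$.

**Parent selection.** Follower $i$ starts with $\tau_i=0$. At each time $jT$, $j=1,2,\dots$, at which it has no parent, it switches its torque between $0$ and $e_1$. During $(jT,(j+1)T)$ it checks whether the acceleration of some neighbour was continuous at $jT$. If so, it takes one such neighbour as its parent, sets $D_i=j$, and leaves its torque unchanged until $(j+2)T$.

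For $k\ge D_i+2$, *stage $k$* is the interval $[kT,(k+1)T]$. Its target $r=r_k$ is the position of the parent at time $kT$, so that $z=(q_i-r_k,\dot q_i)$ is available to the follower. Its scale is
$$d=d_k=\exp\big(-(p+1)^{k-3D_i}\big),\qquad\text{so that}\quad d_{k+1}=d_k^{\,p+1}. \tag{4}$$
The follower carries a gravity estimate $\hat g$ from stage to stage. There are two kinds of stage.

**Capture stage.** Apply Lemma 3 with $\delta=d^{p+2}$. In the first half of the stage, the reference is the cubic joining the current state to $(r,0)$. In the second half it equals $r$. At the end, set $\hat g$ equal to the mean torque over the second half.

**Refinement stage.** Measure time from the start of the stage.

1. *Probing.* Apply $\tau=\hat g+d\,e_j$ on $[jh,(j+1)h)$ for $j=0,\dots,p$. Form the vector
$$\varphi(t)=\Big(v(t)-v(0),\ \int_0^t x,\ d\cdot t\Big)\in\mathbb R^{2p+1},$$
its Gram matrix $G=\int_0^{(p+1)h}\varphi\varphi^\top$, and the least-squares estimate
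$$[\hat M,\hat K,\hat\gamma]=\Big(\int_0^{(p+1)h}\Big(\int_0^t\tau\Big)\varphi(t)^\top \mathrm dt\Big)G^{-1}. \tag{5}$$
If $G$ is singular, use $\hat M=\hat K=0$. The column $\hat\gamma$ is discarded.

2. *Correction*, repeated $p+1$ times. Hold $\tau=\hat g$ for a time $h$. With $\Delta v$ and $\int x$ taken over that hold, replace $\hat g$ by
$$\hat g-\frac1h\Big(\hat M\Delta v+\hat K\int x\Big). \tag{6}$$
Then apply the triple hold $(\hat g,\hat g,\hat g)+F(\hat M,\hat K)z$, where $z$ is the current state.

A refinement stage lasts exactly $T$ and consists of $5(p+1)$ holds, each of length at least $h$.

**Switching rule.** The first stage is a capture stage. If $\|z\|>\sqrt{d_k}$ at some time in a refinement stage $k$, then stage $k+1$ is a capture stage. Every other stage is a refinement stage.

### B. Main Result

**Theorem 1.** *Suppose that P1–P3 hold and that $\mathcal G$ has a spanning tree rooted at the leader. Let every follower use the above algorithm. Then, for every initial condition, the following hold.*

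1. *There is a constant $c$ such that $E(t)\le\exp\big(-(p+1)^{t/T-c}\big)$ for all large $t$.*
2. *The torques are bounded, and the inter-event times of each agent have a positive lower bound.*
3. *There is a constant $c'$ such that, for every follower $i$ and all $\varepsilon\in(0,1/e)$,*
$$N_i(\varepsilon)\le\frac{5(p+1)}{\ln(p+1)}\,\ln\ln\frac1\varepsilon+c'.$$

*The constants $c,c'$ and the bounds in 2) depend on the agents, the graph, the initial condition and $h$.*

*Proof.* Each stage has finitely many updates, by construction or by Lemma 3. The solution therefore exists for all $t\ge0$. The rest of the proof has five parts.

*1) Parent selection.* We show by induction on $j$ that the followers which set $D_i=j$ are exactly those of depth $j$, and that their parents have depth $j-1$.

At time $jT$, every follower of depth at least $j$ switches its torque, so its acceleration jumps by $\pm M_i^{-1}e_1\ne0$. The agents of depth $j-1$ have continuous acceleration at that time. All neighbours of a follower of depth at least $j$ have depth at least $j-1$. One of them has depth $j-1$ exactly when the follower has depth $j$. This proves the claim.

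*2) Probing.* Fix a follower and a target with $\|r-q_0\|\le1$, and put
$$\mu=\|z\|+\|\hat g-g_r\|.$$
Call a refinement stage *well started* if $\mu\le d$ at its beginning. We claim that in such a stage, for small $d$,
$$\|\hat M-M_r\|+\|\hat K-K_r\|=O(d). \tag{7}$$

By (3), during probing $z=O(d)$ and $\varphi/d=\varphi_0+O(d)$. Here
$$\varphi_0(t)=\Big(\dot{\bar x}(t)-\dot{\bar x}(0),\ \int_0^t\bar x,\ t\Big),$$
where $M_r\ddot{\bar x}+K_r\bar x=a+e_j$ on the $j$th hold. Both $a=(\hat g-g_r)/d$ and the initial state of $\bar x$ have norm at most one.

The components of $\varphi_0$ are linearly independent functions. Indeed, differentiating a linear relation among them gives
$$\alpha^\top\ddot{\bar x}+\beta^\top\bar x+\gamma=0$$
between the switching times. The jumps of $\ddot{\bar x}$ are $M_r^{-1}(e_j-e_{j-1})$ for $j=1,\dots,p$. They span $\mathbb R^p$, so $\alpha=0$. Differentiating twice more gives $\beta^\top\ddot{\bar x}=0$, so $\beta=0$ for the same reason. Then $\gamma=0$.

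The Gram matrix of $\varphi_0$ is thus positive definite. It depends continuously on $r$, $a$ and the initial state, which range over a compact set. Hence $\|G^{-1}\|=O(d^{-2})$ for small $d$. By (2),
$$\int_0^t\tau=[M_r,\ K_r,\ g_r/d]\,\varphi(t)+O(d^2).$$
Substituting in (5) gives an estimation error $O(d^2)\,O(d)\,O(d^{-2})=O(d)$, which is (7).

*3) Corrections.* After probing, $\mu=O(d)$. Consider a correction which starts with the value $\mu=O(d)$.

During its first hold $z=O(\mu)$. By (2) and (7), the new estimate (6) satisfies
$$\hat g-g_r=O(d\mu+\mu^2)=O(d\mu).$$
By Lemma 1, compactness and (7), we have $F(\hat M,\hat K)=F(M_r,K_r)+O(d)$. Let $A,B$ belong to $(M_r,K_r)$. By (3), the triple hold ends at the state
$$\big(A+BF(\hat M,\hat K)\big)z+O(\|\hat g-g_r\|)+O(\mu^2)=O(d\mu).$$

Each correction therefore multiplies $\mu$ by $O(d)$. For small $d$, a well-started stage has $\|z\|=O(d)\le\sqrt d$ throughout, and it ends with
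$$\mu=O(d^{p+2}). \tag{8}$$
A capture stage also ends with (8), whatever its initial state. Indeed, $\|z\|\le3\delta$ in its second half by Lemma 3, and then (2) gives $\hat g=g_r+O(\delta)$.

*4) There are finitely many capture stages.* We prove the following by induction on the depth. For all large $k$, stage $k$ of follower $i$ is a refinement stage, and throughout it
$$\|q_i-q_0\|+\|\dot q_i\|\le2\sqrt{d_k}. \tag{9}$$

If the parent is a follower, its scale in stage $k$ is $d_k^{(p+1)^3}$ by (4). Since $(p+1)^3/2\ge p+2$, the induction hypothesis gives
$$\|r_k-q_0\|\le2d_k^{\,p+2}\quad\text{for all large }k. \tag{10}$$
This is trivial if the parent is the leader.

By (10), changing the target from $r_k$ to $r_{k+1}$ changes $\mu$ by $O(d_k^{p+2})$. Moreover, $d_k^{p+2}=o(d_{k+1})$. By Part 3, any sufficiently late stage which is either a capture stage or a well-started refinement stage is followed by a well-started refinement stage. A sufficiently late capture stage is therefore the last one.

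It follows that there are finitely many capture stages. By the switching rule, $\|z\|\le\sqrt{d_k}$ in all late stages. Together with (10), this gives (9).

*5) Counting the updates.* Let $D$ be the largest depth. By (9), in every late stage $k$,
$$E\le2\exp\big(-\tfrac12(p+1)^{k-3D}\big).$$
This proves statement 1. It also gives
$$t_\varepsilon/T\le\frac{\ln\ln(1/\varepsilon)}{\ln(p+1)}+O(1).$$
After finitely many initial updates, each stage contributes at most $5(p+1)$ updates, which proves statement 3. All late holds last at least $h$, and (2) applied to such a hold gives $\tau_i=g_i(r_k)+O(\sqrt{d_k})$. This proves statement 2. ∎

**Remark 1.** The coefficient of $\ln\ln(1/\varepsilon)$ depends only on $p$. The graph, the number of agents, the dynamics and the initial condition enter only through $c'$, which we have not tried to make small.

## IV. A Lower Bound for Every Controller

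An agent which watches its own motion continuously collects infinitely many data during a single hold. One might therefore expect a few holds to reveal all it needs. The next result shows that they do not.

### A. Main Result

**Theorem 2.** *Let $p\ge2$, let $s\ge2$ be an integer, and let $\theta>0$. Fix a network, an initial condition, and a follower $i$ with $q_i(0)\ne q_0$. For every controller as in Definition 1, centralised or distributed, the dynamics of agent $i$ can be replaced by dynamics satisfying P1–P3, with*
$$g_i=0,\qquad M_i\in C^s,\qquad \|M_i-I\|_{C^s}\le\theta,$$
*such that for all $\varepsilon\in(0,1/e)$*
$$N_i(\varepsilon)\ge\frac{p}{24\ln(5sp)}\,\ln\ln\frac1\varepsilon-c. \tag{11}$$
*The constant $c$ depends only on $p$, $s$, $\theta$ and $\|q_i(0)-q_0\|$.*

*Proof.* Take $q_0=0$ and drop the index $i$. We construct the inertia while the controller runs, using the following consequence of Definition 1 and uniqueness of solutions.

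> **Consistency.** Suppose the dynamics are changed so that the trajectory on $[0,t]$ still solves (1) with the same torque. Then the closed loop is unchanged on $[0,t]$, including any torque selected at time $t$.

*1) A family of agents.* Let $\Phi:\mathbb R^p\to\mathbb R^p$ be of class $C^{s+1}$, equal to the identity outside a bounded set, with $\|D\Phi-I\|\le1/10$. Then $\Phi$ is a diffeomorphism. Consider a unit point mass with position $y$, described in the generalised coordinates $q=\Phi(y)$. Its inertia is
$$M=(D\Phi\,D\Phi^\top)^{-1}\circ\Phi^{-1}.$$
Properties P1–P3 hold with $g=0$, and (1) is equivalent to
$$\ddot y=D\Phi(y)^\top\tau. \tag{12}$$

Under a constant $\tau\ne0$, the quantity $\tau^\top\dot y$ is strictly increasing. Cut each hold at the zero of this quantity, if it has one in the interior, and leave holds with $\tau=0$ uncut. We call the resulting closed time intervals *legs*. There are at most two legs per update, and Lemma 2 applies on every leg. Statements about legs which do not exist are vacuous.

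*2) The induction.* Put
$$m=\max\{1,\lfloor(p-1)/6\rfloor\},\qquad \kappa=(s+2)(3m+2),\qquad d_k=d_0^{\,\kappa^k}.$$
Here $d_0\le\min\{1/9,\|q(0)\|/4\}$ will be taken small. We construct maps $\Phi_k$ and points $y_k$ with two properties.

- **(a)** On $\mathcal B(y_k,4d_k)$, the map is affine: $\Phi_k(y)=P_k(y-y_k)$.
- **(b)** Under $\Phi_k$, the first $km$ legs avoid $\mathcal B(y_k,4d_k)$.

Start with $\Phi_0=\mathrm{id}$ and $y_0=0$. Given $\Phi_k$, write
$$d=d_k,\qquad \sigma=d^{s+1},\qquad \xi=y-y_k.$$
Fix a smooth radial function $\chi$ which equals $1$ on $\mathcal B(0,1/2)$ and vanishes outside $\mathcal B(0,1)$. We will take
$$\Phi_{k+1}(y)=\Phi_k(y)+\sigma\,\chi(\xi/d)\,P_k\,(d\,b+S\xi), \tag{13}$$
for a vector $b$ and a matrix $S$ with $\|b\|\le1$ and $\|S\|\le1$.

The derivatives of order $l\le s+1$ of the added term are $O(\sigma d^{1-l})=O(d)$. Choose $d_0$ small enough, depending only on $p,s,\theta$ and $\|q(0)\|$. Then, for any choices of $b$ and $S$, all the maps satisfy $\|D\Phi-I\|\le1/10$, they converge in $C^{s+1}$, and the limit has $\|M-I\|_{C^s}\le\theta$.

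By (b) and consistency, the change (13) does not affect the first $km$ legs. On $\|\xi\|\le d/2$, the map $\Phi_{k+1}$ is affine, and it vanishes at
$$\xi^*=-\sigma d\,(I+\sigma S)^{-1}b,\qquad \|\xi^*\|\le2\sigma d.$$
In Parts 3 and 4 we choose $b$ and $S$ so that, on the next $m$ legs,
$$\|\xi-\xi^*\|\ge d\,(\sigma/2)^{3m+1}. \tag{14}$$
The right side is at least $d^{\kappa-s-1}\ge4d_{k+1}$. Put $y_{k+1}=y_k+\xi^*$. Then $\mathcal B(y_{k+1},4d_{k+1})\subset\mathcal B(y_k,d/2)$, and (a) and (b) hold for $k+1$.

Inequality (14) is automatic when $\|\xi\|\ge d$. For $\|\xi\|<4d$, equation (12) becomes, with $f=P_k^\top\tau$,
$$\ddot\xi=f+\sigma\chi(\xi/d)\,S^\top f+\frac{\sigma}{d}\,f^\top(d\,b+S\xi)\,\nabla\chi(\xi/d). \tag{15}$$
Since $\chi$ is radial, the last term is a multiple of $\xi$.

*3) Choice of $b$ and $S$ for $p\ge7$.* Let $b$ be any unit vector. We build
$$S=\sum_j\zeta_ju_j^\top$$
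leg by leg. Here $(u_j)$ is an orthonormal basis of a growing subspace $V$, and $(\zeta_j)$ is an orthonormal family. Thus $\|S\|\le1$, and the range of $S^\top$ lies in $V$. Initially $V=\{0\}$ and $S=0$. We maintain the invariant
$$\xi\in V\ \text{ and }\ f\in V\quad\text{whenever }\|\xi\|<d\text{ on a leg already treated}. \tag{16}$$

Run the next leg with the current $S$. If it never has $\|\xi\|\le d$, change nothing. Otherwise, let $t^*$ be its first time with $\|\xi\|\le d$. Enlarge $V$ to contain $\xi(t^*)$, $\dot\xi(t^*)$ and the vector $f$ of this leg. This adds at most three basis vectors $u_j$.

For each new $u_j$, choose a unit vector $\zeta_j$ orthogonal to $b$, to the enlarged $V$, and to all earlier $\zeta_l$. These are at most $1+3m+(3m-1)=6m<p$ constraints, so the choice is possible. Add $\zeta_ju_j^\top$ to $S$.

The new terms do not alter the past. Before $t^*$, wherever $\|\xi\|<d$, the invariant gives $u_j^\top\xi=0$ and $\zeta_j^\top f=0$. Hence both (15) and $q=\Phi_{k+1}(y)$ are unchanged along the trajectory. By consistency, the closed loop is unchanged on $[0,t^*]$.

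For $\xi\in V$, the right side of (15) lies in $V$. So from $t^*$ onwards, $\xi$ stays in $V$ until the leg ends or $\|\xi\|$ reaches $4d$. In the second case, Lemma 2 shows that this leg never returns to $\|\xi\|\le d$. This preserves (16).

After $m$ legs, $V$ has dimension $J\le3m$. Define
$$w_0=b,\qquad w_j=w_{j-1}-\sigma^{-1}(u_j^\top w_{j-1})\,\zeta_j,\qquad j=1,\dots,J.$$
The vector $\zeta_j$ is orthogonal to $b$, to $u_1,\dots,u_j$, and to $\zeta_1,\dots,\zeta_{j-1}$. It is therefore orthogonal to $w_{j-1}$. By induction,
$$w_j^\top b=1,\qquad w_j^\top(u_l+\sigma\zeta_l)=0\ \ (l\le j),\qquad \|w_j\|\le(2/\sigma)^j.$$
Since $(I+\sigma S)u_l=u_l+\sigma\zeta_l$, every $\xi\in V$ satisfies
$$w_J^\top(I+\sigma S)(\xi-\xi^*)=\sigma d.$$
Hence $\|\xi-\xi^*\|\ge\sigma d/(2\|w_J\|)\ge d(\sigma/2)^{3m+1}$. With (16), this proves (14).

*4) Choice of $b$ and $S$ for $2\le p\le6$.* Here $m=1$. Take $S=0$ and put $\delta=\sigma d$, so that $\xi^*=-\delta b$. If the next leg never has $\|\xi\|\le d$ under $\Phi_k$, take $b=0$.

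Otherwise, let $(\xi_0,v_0)$ be the state at its first such time, which does not depend on $b$. Measure time from that instant. By Lemma 2, we need only follow the leg until $\|\xi\|$ reaches $4d$.

- *Case 1: $\|f\|\le\delta\|v_0\|^2$.* For any $b$ we have $\|\ddot\xi\|\le2\|f\|$, so
$$\|\xi(t)-\xi_0-tv_0\|\le\delta\,(t\|v_0\|)^2.$$
Thus $t\|v_0\|\le6d$ until $\|\xi\|$ reaches $4d$, and the deviation is at most $36\delta d^2\le\delta/2$. Choose a unit vector $b\perp v_0$ with $b^\top\xi_0\ge0$. Then $b^\top(\xi-\xi^*)\ge\delta/2$.

- *Case 2: $\|f\|>\delta\|v_0\|^2$.* Take a unit vector $\zeta\perp f$. For each $b\in\{-\zeta,0,\zeta\}$, equation (15) reduces to $\ddot\xi=f$, so the motion follows the same parabola. Suppose it passes within $\rho=\delta^3/20$ of all three points $-\delta\zeta$, $0$ and $\delta\zeta$.

  The coordinate $\zeta^\top\xi$ changes at a rate at most $\|v_0\|$. So $v_0\ne0$, and the three passage times are at least $\Delta=\delta/(2\|v_0\|)$ apart. At these times the quadratic $f^\top\xi/\|f\|$ has absolute value at most $\rho$. Its second divided difference equals $\|f\|/2$ and is at most $2\rho/\Delta^2$. This gives $\|f\|\le\frac45\delta\|v_0\|^2$, a contradiction. One of the three choices of $b$ therefore gives $\|\xi-\xi^*\|\ge\delta^3/20$.

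Since $\sigma\le d^3$, both $\delta/2$ and $\delta^3/20$ are at least $d(\sigma/2)^4$. This proves (14).

*5) Counting the updates.* Let $\Phi=\lim\Phi_k$. It agrees with $\Phi_k$ outside $\mathcal B(y_k,d_k)$. By (b) and consistency, the first $km$ legs under $\Phi$ are those under $\Phi_k$. On these legs,
$$\|q\|=\|\Phi_k(y)-\Phi_k(y_k)\|\ge\tfrac9{10}\cdot4d_k>d_k.$$
Hence $N_i(\varepsilon)\ge km/2$ whenever $\varepsilon\le d_k$. For $\varepsilon\le d_0$, the largest such $k$ is at least
$$\frac{\ln\ln(1/\varepsilon)-\ln\ln(1/d_0)}{\ln\kappa}-1.$$
Finally, $m\ge p/12$ and $\kappa\le2s\cdot\frac52p=5sp$. This gives (11), after enlarging $c$ to cover $d_0<\varepsilon<1/e$. ∎

### B. Discussion of the Two Bounds

Define the optimal leading coefficient
$$\Gamma(p)=\inf\ \sup\ \limsup_{\varepsilon\to0}\frac{\max_iN_i(\varepsilon)}{\ln\ln(1/\varepsilon)}.$$
The infimum is over distributed model-independent controllers. The supremum is over agents satisfying P1–P3, graphs with a spanning tree rooted at the leader, and initial conditions. Theorem 1 and Theorem 2 with $s=2$ give the following.

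**Corollary 1.** *For every $p\ge2$,*
$$\frac{p}{24\ln(10p)}\le\Gamma(p)\le\frac{5(p+1)}{\ln(p+1)}.$$

**Remark 2.** The constant $c$ in (11) does not depend on the controller. The lower bound therefore also applies to a controller designed for one given $\varepsilon$. The proof shows that this many updates are needed merely to pass within $\varepsilon$ of the leader once, at any speed.

**Remark 3.** If $s=k+2$ is used in step $k$ of the construction, the maps $\Phi_k$ converge in every $C^l$. So for $p\ge2$, even $C^\infty$ inertia does not allow a model-independent controller to guarantee exact consensus with finitely many updates.

## V. Exact Consensus with Finitely Many Updates

Theorem 2 uses a second dimension and an infinite-dimensional family of inertias. Both are essential.

**Theorem 3.** *Suppose that P1–P3 hold and that $\mathcal G$ has a spanning tree rooted at the leader. Assume one of the following.*

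- *(a) $p=1$.*
- *(b) Each follower also measures $q_i$, and knows a continuous matrix $Y_i(q,v,a)$, affine in $a$, such that*
$$M_i(q)a+C_i(q,v)v+g_i(q)=Y_i(q,v,a)\Theta_i$$
*for an unknown constant vector $\Theta_i$.*

*Then there is a distributed controller, using no other knowledge of the dynamics or the graph, with the following property. From every initial condition, each agent makes finitely many updates on $[0,\infty)$, and $E(t)=0$ after a finite time.*

*Proof.* Parts 1 to 3 give a procedure which brings one agent exactly to rest at a given point $r$, in finite time and with finitely many updates. Part 4 treats the network.

*1) Identification in case (a).* The work $W(t)=\int_0^t\tau\dot q$ is known, and
$$\tfrac12M(q)\dot q^2+U(q)-W$$
is constant. Use Lemma 3 with $\delta=1/10$ and a reference which crosses $[r-2,r+2]$ once at speed $1$ and once at speed $2$. Every $q\in[r-1,r+1]$ is then visited at two times $t_1,t_2$, with speeds within $1/5$ of $1$ and $2$ respectively. Therefore
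$$M(q)=\frac{2\big(W(t_2)-W(t_1)\big)}{\dot q(t_2)^2-\dot q(t_1)^2}.$$
The energy identity now gives $U$ up to a constant. The dynamics are thus known exactly on $[r-1,r+1]$.

*2) Identification in case (b).* Let $\mathcal R$ be the span of the rows of $Y(q,v,a)$ over all arguments. Choose finitely many states $(q^l,v^l)$ such that the rows of $Y(q^l,v^l,a)$, $a\in\mathbb R^p$, span $\mathcal R$.

For each $l$ and each $j=0,\dots,p$, use Lemma 3 to move within $3\delta$ of $(q^l,v^l)$. Then hold the torque $e_j$ for a time $h$, and record the state and acceleration at the start of this hold. Each experiment gives an equation $Y(q,v,a)\Theta=e_j$.

As $\delta\to0$, the $p+1$ accelerations recorded for each $l$ converge to affinely independent vectors. The recorded rows lie in $\mathcal R$ and converge to a family spanning $\mathcal R$. They therefore span $\mathcal R$ for small $\delta$. The agent halves $\delta$ and repeats the experiments until they do. The equations then determine $Y\Theta$ everywhere, and hence the dynamics.

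*3) Landing.* The dynamics are now known on a ball about $r$. Consider the final state of a triple hold as a function of the initial state and the three torques. This function is $C^1$ near $z=0$ and the torques $(g_r,g_r,g_r)$, where it vanishes. By Lemma 1, its derivative with respect to the torques is onto.

By the implicit function theorem, there is $\delta>0$ such that each state with $\|z\|\le3\delta$ is sent to $z=0$ by a triple hold, without leaving the ball. Both $\delta$ and these torques are determined by the known dynamics. The agent reaches $\|z\|\le3\delta$ by Lemma 3, applies the triple hold, and then holds $\tau=g_r$.

*4) The network.* Parents are selected as in Section III. At time $(D_i+2)T$, follower $i$ runs the procedure with $r$ equal to the current position of its parent. After finishing, it compares $r$ with the position of its parent at each multiple of $T$. If they differ, it runs the procedure again with the new position.

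By induction on the depth, the parent rests at $q_0$ after a finite time. The follower therefore makes finitely many runs, and the last one has $r=q_0$. ∎

**Remark 4.** Theorem 3 concerns the exact model (1). After its last update an agent rests under a constant torque, and a disturbance would make further updates necessary.

## VI. Conclusions

We determined the asymptotic number of actuator updates needed for consensus of Euler-Lagrange agents with a stationary leader, under exact sensing, a common clock and no torque limit. With unknown dynamics and $p\ge2$ joints, the optimal worst-case number per agent for deterministic controllers has order $(p/\ln p)\ln\ln(1/\varepsilon)$. One distributed controller attains this order on every leader-rooted directed graph, with unknown gravity. With one joint, or with a known regressor and measured position, finitely many updates suffice.

The constructions rely on exact measurements, and their transients have not been optimised. The exact value of $\Gamma(p)$ remains open, as do the corresponding bounds for randomised controllers and for noisy measurements.

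## Appendix: Proofs for Section II

### A. Lemma 1

Diagonalise $M$ and $K$ simultaneously by congruence. This reduces the claim to the scalar system $\ddot x+\lambda x=u$ with $\lambda\in\mathbb R$.

Suppose a nonzero covector annihilates the range of $B$. Apply it to the final state produced by a unit impulse at time $t$. The result is a nonzero solution $\phi(t)$ of $\ddot\phi+\lambda\phi=0$ whose integral over each of the three holds vanishes. Thus $\phi$ has three distinct zeros, which forces $\lambda=\omega^2>0$.

A primitive of $\phi$, of the form $a\cos(\omega t+\vartheta)$ with $a\ne0$, takes the same value at the four endpoints $t_0<t_1<t_2<t_3$ of the holds. The four phases $\omega t_j+\vartheta$ therefore take at most two values modulo $2\pi$. So two different pairs of endpoints satisfy $\omega(t_l-t_j)\in2\pi\mathbb Z$. Two different nonempty sums of the numbers $1,\sqrt2,\sqrt3$ then have a rational ratio. This contradicts their linear independence over $\mathbb Q$. ∎

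### B. Lemma 2

Reversing time if necessary, assume $\tau^\top\dot y\ge0$ and $t_1=0$. The function
$$\ell(t)=\big\|t\,\dot y(0)+\tfrac12t^2\tau\big\|$$
is nondecreasing and is at least $\frac12t^2\|\tau\|$. The bound on $\ddot y-\tau$ therefore gives
$$\tfrac9{10}\ell(t)\le\|y(t)-y(0)\|\le\tfrac{11}{10}\ell(t).$$
Hence $\|y(t)-y(0)\|\le\frac{11}9\|y(t_2)-y(0)\|\le\frac{22}9d$, and $\|y(t)-c\|\le\frac{31}9d<4d$. ∎

### C. Lemma 3

Consider the maximal interval on which the updates have not accumulated. On it $\|\eta\|<\delta$, because $\|\tau-\tau^*\|\le1$. Since $\dot{\tilde q}=-\tilde q+\eta$ and $\tilde q$ starts at zero, we have $\|\tilde q\|\le\delta$ and $\|\dot{\tilde q}\|\le2\delta$.

The state is therefore bounded, and (1) gives $\dot\eta=M^{-1}\tau^*+\psi$ with $\|\psi\|\le c$ for some constant $c$. By P1,
$$\frac12\frac{d}{dt}\|\eta\|^2\le-\frac{\|\eta\|^2}{k_M(\delta^2-\|\eta\|^2)}+c\,\delta.$$
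The right side is negative when $\|\eta\|$ is close to $\delta$. As $\eta$ starts at zero, $\|\eta\|\le\delta'$ for some $\delta'<\delta$.

It follows that $\tau^*$ and $\dot\eta$ are bounded, so $\tau^*$ is Lipschitz in time. Consecutive updates are then separated by a fixed positive time. They cannot accumulate, and the solution covers the whole interval. ∎
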